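\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newcommand{\sparse}{\mathrm{sparse}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cM}{\mathcal{M}}

\title{Volume Growth Determines the Energy Needed to Compute Rotations on Vertex-Transitive Networks of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A connected network can compute any linear map of positive determinant by varying the weights of its local interactions. Costello and Egerstedt proved this and proposed to choose the weights of least energy. This paper asks how small that energy can be. The main result is that, on a connected vertex-transitive network with $n$ nodes and bounded degree, computing a typical or a worst-case rotation exactly, in unit time, takes energy of order $n\Lambda^2$. Here $\Lambda=\sum_{r\ge1}\log(1/p(r))$, and $p(r)$ is the fraction of pairs of nodes at distance less than $r$. The lower bound comes from a covering argument over all time scales, and a recursive construction attains it. The same argument shows that every network of bounded degree, transitive or not, needs energy $\Omega(n\log^4 n)$ for a typical rotation. This order is best possible.
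\end{abstract}

\section{Introduction}
When the nodes of a network carry out a joint computation, each of them can react only to its neighbors. Costello and Egerstedt \cite{CE13} modeled this by the system $\dot x=W(t)x$, where $W(t)$ is supported on the diagonal and on the edges of a connected graph. They showed that the weights can be chosen so that $x(t_f)=Tx(0)$ for all initial states exactly when $\det T>0$. To select the weights, they proposed to minimize the energy
\begin{equation}\label{eq:J}
J(W)=\frac12\int_0^{t_f}\|W(t)\|_F^2\,dt .
\end{equation}

Their criterion is the same for a ring as for an expander, so the shape of the network can show up only in the cost. This leaves two questions: {\it How much energy do the best local rules need? Which feature of the network decides it?} The singular value decomposition directs both questions to rotations $T\in\SO(n)$, since a positive diagonal matrix can be computed without any communication.

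Several works bear on these questions. The number of Lie brackets needed in the controllability proof was related to the diameter in \cite{CE14}, and \cite{CDC15} gives a numerical method for finding weights. In discrete time, \cite{KPM} reports that $n$ steps suffice for almost every complex matrix on a graph with a Hamiltonian cycle, with no bound on the weights. Geometrically, $2t_f$ times the least energy is a squared sub-Riemannian distance. Nilpotent approximation describes such distances near the identity of a fixed group, e.g., \cite{BHY}, whereas we need estimates far from the identity as $n$ grows. The closest work of that kind concerns Nielsen's geometry of quantum circuits \cite{Nielsen}, where Liu and Zheng \cite{LZ} found the exponential growth rate of the diameter. They cut a trajectory into short pieces and count truncated Dyson series, using the fact that unitary factors do not magnify errors. Our lower bound also counts trajectories. Here, however, errors can be magnified exponentially, and the sharp bound collects contributions from pieces of all lengths. None of these works estimates the minimum of (\ref{eq:J}) on growing networks.

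We show that the relevant feature is volume growth. Let $p(r)$ be the fraction of ordered pairs of nodes at distance less than $r$, and put
\[
\Lambda=\sum_{r\ge1}\log\frac1{p(r)} .
\]
On a vertex-transitive network of bounded degree, every rotation can be computed with energy $O(n\Lambda^2/t_f)$, and all but an exponentially small fraction of rotations need that much. For $t_f=1$, this is $n^{1+2/k}$ on a torus of fixed dimension $k$ and $n\log^4n$ on a transitive expander. The value $n\log^4 n$ is a lower bound on every network of bounded degree. In terms of time, if $\|W(t)\|\le 1$, then a typical rotation takes time $\Omega(\log^2n)$ on such a network, even when the diameter is $O(\log n)$.

The proofs borrow several known devices. Norms weighted exponentially by distance go back to Combes and Thomas \cite{CT}. Commutators of shears, which restore the intermediate registers, are used as in \cite{BC}. Routing by parallel swaps is the model of \cite{ACG}, and averaging over the shortest paths of a transitive graph appears in \cite{BS}. That a small shear can be magnified at logarithmic cost is the familiar distortion of unipotent elements, e.g., \cite{LMR}.

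Section \ref{sec:def} fixes the model. Section \ref{sec:low} proves the lower bound, and Section \ref{sec:up} states the main theorem and constructs rules that attain the bound. Section \ref{sec:ex} evaluates it on examples.

\section{Problem Definition}\label{sec:def}
Let $G=(V,E)$ be a connected undirected graph with $n\ge3$ nodes, distance $d$, diameter $D$, and maximum degree $\Delta$, not counting self-loops. It is {\it vertex-transitive} if its automorphisms act transitively on $V$. As in \cite{CE13}, $\sparse(G)$ is the space of real $n\times n$ matrices with $W_{ij}=0$ whenever $d(i,j)>1$, and $\mathbb I_{ij}$ is the matrix whose only nonzero entry is a one in position $(i,j)$. We write $\|\cdot\|$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm. Logarithms are natural unless a base is shown.

A {\it rule} is a piecewise continuous map $W:[0,t_f]\to\sparse(G)$. It {\it computes} $T$ if
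\[
\dot{\mathbf X}=W\mathbf X,\qquad \mathbf X(0)=I,\qquad \mathbf X(t_f)=T .
\]

\medskip\noindent
{\bf Problem 1 [Least Energy]}

\noindent
{\it Estimate $J^*(T)$, the infimum of $J(W)$ over the rules that compute $T$, uniformly in $n$.}

\medskip
This is the optimal value of Problem 2 in \cite{CE13}. The {\it length} of a rule is $L(W)=\int\|W\|_F\,dt$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:CS}
2t_fJ(W)\ge L(W)^2 .
\end{equation}
A piecewise constant rule can be retimed so that $\|W\|_F$ is constant. This preserves its length and the matrix it computes, and gives equality in (\ref{eq:CS}).

For integers $r\ge1$ and $1\le R\le D$, let
\[
p(r)=\frac{|\{(i,j):d(i,j)<r\}|}{n^2},\qquad
\Lambda_R=\sum_{r=1}^R\log\frac1{p(r)},\qquad \Lambda=\Lambda_D .
\]
Since $p$ is nondecreasing and $p(1)=1/n$, we have $\log n\le\Lambda_R\le R\log n$. Counting paths gives
\begin{equation}\label{eq:moore}
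p(r)\le\Delta^r/n .
\end{equation}
We call $R\in\{1,\dots,D\}$ {\it admissible} if $p(r)\le 2r/R$ for all integers $r\ge1$.

\begin{lem}\label{lem:basic}
(a) If $n\ge\Delta^2$, then $R=\lfloor\frac12\log_\Delta n\rfloor$ is admissible and $\Lambda_R\ge\log^2n/(8\log\Delta)$.

(b) If $G$ is vertex-transitive, then $D$ is admissible and $\Lambda\ge D/12$.
\end{lem}

\begin{proof}
(a) For $r\le R$, (\ref{eq:moore}) gives $p(r)\le n^{-1/2}\le1/R$. In particular $p(R)<1$, so $R\le D$. For $r>R$ the admissibility condition is trivial. Finally, $\Lambda_R\ge\frac R2\log n$ and $R\ge\frac14\log_\Delta n$.

(b) A shortest path of length $D$ contains at least $D/(2r)$ nodes at mutual distance at least $2r$. The sets $\{z:d(v,z)<r\}$ around these nodes $v$ are disjoint, and each has $np(r)$ elements. Hence $p(r)\le2r/D$. It follows that $\Lambda\ge\max\{\log n,\lfloor D/4\rfloor\log2\}\ge D/12$.
\end{proof}

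\section{On the Energy That Is Necessary}\label{sec:low}
The lower bound does not need transitivity. In this section, $c$ and $C$ denote positive absolute constants that may change from line to line. Haar measure on $\SO(n)$ is normalized to be a probability measure.

\begin{thm}\label{thm:low}
There are absolute constants $c>0$ and $n_0$ with the following property. If $n\ge n_0$, $\Delta\le n^{1/1500}$, and $R$ is admissible, then
\[
J^*(T)\ge c\,n\Lambda_R^2/t_f
\]
for all $T\in\SO(n)$ outside a set of Haar measure at most $\exp(-cn^2\Lambda_R)$.
\end{thm}

With Lemma \ref{lem:basic}(a), this gives a bound that depends on the degree alone.

\begin{cor}\label{cor:log}
On every connected graph with $n\ge n_0$ and $\Delta\le n^{1/1500}$, all rotations outside a set of Haar measure at most $e^{-cn^2}$ satisfy
\[
J^*(T)\ge \frac{c\,n\log^4n}{t_f\log^2\Delta}.
\]
\end{cor}

The idea is to halve a rule repeatedly. After $k$ halvings there are $2^k$ pieces, and their transition matrices have $2^kp(r)n^2$ entries in all that join nodes at distance less than $r$. If $2^kp(r)$ is small, these entries are too few to describe a rotation. The other entries are weak, and each halving gains a factor exponentially small in $r$ on them. The product of these factors over all $k$ is $e^{-\Omega(\Lambda_R)}$, and a short rule cannot supply the amplification needed to make up for it.

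We need three lemmas. The first limits the amplification. For an invertible operator $Y$ on a Euclidean space, with singular values $\sigma_i$, put
\[
\chi(Y)=\Big(\sum_i\log^2\sigma_i\Big)^{1/2}.
\]

\begin{lem}\label{lem:chi}
If $Y(0)=I$ and either $\dot Y=ZY$ or $\dot Y=YZ$, then $\chi(Y(t))\le\int_0^t\|Z\|_F$.
\end{lem}

\begin{proof}
The second case is the transpose of the first. In the first, let $M=YY^T$, so that $\chi=\frac12\|\log M\|_F$ and $\dot M=ZM+MZ^T$. Then
\[
\frac{d}{dt}\chi^2=\tfrac12\tr\big(M^{-1}(\log M)\dot M\big)=\tr(Z\log M)\le2\chi\|Z\|_F .
\]
Thus $\frac d{dt}\sqrt{\chi^2+\epsilon}\le\|Z\|_F$ for every $\epsilon>0$. Integrate and let $\epsilon\to0$.
\end{proof}

The second is a standard covering estimate.

\begin{lem}\label{lem:ell}
For $\eta>0$, an ellipsoid with semiaxes $a_i$ can be covered by at most $\prod_{a_i>\eta}(3a_i/\eta)$ balls of radius $2\eta$.
\end{lem}

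\begin{proof}
Let $\mathcal E$ be the projection of the ellipsoid onto the axes with $a_i>\eta$, and take a maximal $\eta$-separated subset of $\mathcal E$. In the span of these axes, the open balls of radius $\eta/2$ around its points are disjoint and lie in $\frac32\mathcal E$. Comparing volumes gives the stated count. Every point of the ellipsoid is within $\eta$ of $\mathcal E$, and hence within $2\eta$ of the subset.
\end{proof}

Now fix $u>0$, and let $\cB_k$ be the set of matrices computed by rules of length at most $2^{-k}u\sqrt n$. With $\gamma=\frac1{10}\log2$, define the Euclidean norms
\[
\|A\|_{(k)}^2=\sum_{i,j}e^{2\gamma k\,d(i,j)}A_{ij}^2,\qquad k=0,1,2,\dots
\]
Thus $\|\cdot\|_{(0)}=\|\cdot\|_F$. The triangle inequality for $d$ and the submultiplicativity of $\|\cdot\|_F$ give $\|AB\|_{(k)}\le\|A\|_{(k)}\|B\|_{(k)}$. For $W\in\sparse(G)$ we have $\|W\|_{(k)}\le2^{k/10}\|W\|_F$.

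Let $N_k(\eta)$ be the least number of closed $\|\cdot\|_{(k)}$-balls of radius $\eta$, centered in $\cB_k$, that cover $\cB_k$. The third lemma passes from one time scale to the next.

\begin{lem}\label{lem:step}
If $0<\eta\le1$, $s\ge2$, and $r\ge300$ is an integer, then
\[
\log N_k\big(20e^{s-\gamma r}\eta\big)\le2\log N_{k+1}(\eta)+n^2\Big(\frac{2u^2\,2^{-9k/5}}{s}+2\gamma r\,p(r)\Big).
\]
\end{lem}

\begin{proof}
We first work in the $n^2$-dimensional space of matrices with the norm $\|\cdot\|_{(k+1)}$. Put $\lambda=\gamma(k+1)$. In the orthonormal basis $e^{-\lambda d(i,j)}\mathbb I_{ij}$, left multiplication by $W\in\sparse(G)$ has the entries $W_{il}e^{\lambda(d(i,j)-d(l,j))}$, one for each triple $(i,l,j)$, and zeros elsewhere. Its Frobenius norm is therefore at most $e^\lambda\sqrt n\|W\|_F$. The same bound holds for right multiplication. By Lemma \ref{lem:chi}, if $Y$ is left or right multiplication by an element of $\cB_{k+1}$, then
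\begin{equation}\label{eq:stretch}
\chi(Y)\le e^\lambda\sqrt n\cdot2^{-k-1}u\sqrt n\le nu\,2^{-9k/10}.
\end{equation}

Take a cover of $\cB_{k+1}$ by $N_{k+1}(\eta)$ balls. Cutting a rule at half its length shows that every element of $\cB_k$ has the form
\[
(A+a)(B+b)=AB+Ab+aB+ab,
\]
where $A,B\in\cB_{k+1}$ are centers of the cover and $a,b$ have norm at most $\eta$.

Fix $A$ and $B$. The term $Ab$ ranges over an ellipsoid with semiaxes $\eta\sigma_i$, where the $\sigma_i$ are the singular values of left multiplication by $A$. By Lemma \ref{lem:ell} and (\ref{eq:stretch}), this ellipsoid has a cover by balls of radius $2e^s\eta$ whose size has logarithm at most
\[
\sum_{\log\sigma_i>s}(\log\sigma_i-s+\log3)\le\frac1s\sum_i\log^2\sigma_i\le\frac{n^2u^2\,2^{-9k/5}}s .
\]
The term $aB$ is treated in the same way, and $ab$ has norm at most $\eta^2\le\eta$. So $\cB_k$ is covered by $\|\cdot\|_{(k+1)}$-balls of radius $\eta'=5e^s\eta$, and the logarithm of their number is at most $2\log N_{k+1}(\eta)+2n^2u^22^{-9k/5}/s$.

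In the norm $\|\cdot\|_{(k)}$, each of these balls is an ellipsoid with semiaxes $\eta'e^{-\gamma d(i,j)}$. Exactly $n^2p(r)$ of the semiaxes exceed $\eta'e^{-\gamma r}$. Lemma \ref{lem:ell} covers the ellipsoid by balls of radius $2\eta'e^{-\gamma r}$, and the logarithm of their number is at most
\[
n^2p(r)(\gamma r+\log3)\le2\gamma r\,n^2p(r).
\]
Finally, discard the balls that miss $\cB_k$ and move the other centers into $\cB_k$. This at most doubles the radius.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
Throughout, $n$ is sufficiently large. Let $u=c_1\Lambda_R$, where the absolute constant $c_1\le1$ is chosen below. Let $K$ be the least integer with $2^K\ge\Lambda_Rn^{3/4}$.

{\it The finest scale.} Since $\Lambda_R\le n\log n$, a rule of length at most $2^{-K}u\sqrt n$ satisfies
\[
\int\|W\|_{(K)}\,dt\le2^{-9K/10}\Lambda_R\sqrt n\le\Lambda_R^{1/10}n^{-7/40}\le\tfrac12 .
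\]
By the Peano--Baker series, $\|X-I\|_{(K)}\le e^{1/2}-1<1$ for all $X\in\cB_K$. Hence $N_K(1)=1$.

{\it The distances.} Put $\epsilon=1/2000$. Let $\rho_k$ be the number of $r\in\{1,\dots,R\}$ with $p(r)\le\epsilon2^{-k}$. When it is positive, it is also the largest such $r$. For $0\le k<K$, set
\[
r_k=\max\big\{\rho_k,\ \lfloor\epsilon R\,2^{-2k/3}\rfloor,\ 300\big\},\qquad
\Sigma_k=\sum_{j=k}^{K-1}r_j,\qquad\Sigma=\Sigma_0 .
\]
Then $\frac12\epsilon R\,2^{-2k/3}\le r_k\le300R$, and in particular $\epsilon R\le2\Sigma$. We claim that
\begin{equation}\label{eq:three}
\Lambda_R\le C\Sigma,\qquad
\Sigma\le C\,2^{3k/4}\Sigma_k\quad(0\le k<K),\qquad
\sum_{k<K}2^kr_k\,p(r_k)\le22\epsilon\Sigma .
\end{equation}

For the first claim, each $r\le R$ is counted in $\rho_k$ for at least $\log_2(\epsilon/p(r))$ values of $k\ge0$. Hence $\Lambda_R\le\sum_{k\ge0}\rho_k+R\log_2(1/\epsilon)$. The $\rho_k$ are nonincreasing, and they vanish for $k\ge2K$ because $2^{2K}\ge n$. So their sum is at most $2\Sigma$, and the claim follows.

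The second claim follows from $\Sigma-\Sigma_k\le300kR\le Ck\,2^{2k/3}r_k$ and $r_k\le\Sigma_k$.

For the third, sort the indices by the term that attains the maximum in $r_k$. Those with $r_k=\rho_k$ contribute at most $\epsilon\Sigma$. By admissibility, those with $r_k=\lfloor\epsilon R2^{-2k/3}\rfloor$ contribute at most
\[
\sum_{k\ge0}2\epsilon^2R\,2^{-k/3}\le10\epsilon^2R\le20\epsilon\Sigma .
\]
By (\ref{eq:moore}), $p(300)\le n^{-4/5}$. So the remaining indices contribute at most $300\cdot2^Kn^{-4/5}\le600\Lambda_Rn^{-1/20}\le\epsilon\Sigma$. This proves (\ref{eq:three}).

{\it The cover.} By the second inequality in (\ref{eq:three}), there is an absolute constant $c_2>0$ such that
\[
\sum_{j\ge k}c_2\Sigma\,2^{-3j/4}\le\frac\gamma4\Sigma_k\qquad(0\le k<K).
\]
Define $s_k=2+c_2\Sigma\,2^{-3k/4}$, $\eta_K=1$, and $\eta_k=20e^{s_k-\gamma r_k}\eta_{k+1}$. Since $2+\log20\le5\le\gamma r_j/4$ for every $j$, we obtain
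\[
\eta_k\le e^{-\gamma\Sigma_k/2}\le1 .
\]
Lemma \ref{lem:step} therefore applies at every scale. Iterating it gives
\[
\frac{\log N_0(\eta_0)}{n^2}
\le\sum_{k<K}2^k\Big(\frac{2u^22^{-9k/5}}{s_k}+2\gamma r_kp(r_k)\Big)
\le\frac{2u^2}{c_2\Sigma}\sum_{k\ge0}2^{-k/20}+44\epsilon\gamma\Sigma .
\]
Here $44\epsilon<1/40$ and $u\le Cc_1\Sigma$. We fix $c_1$ so small that the right side is at most $\gamma\Sigma/20$. Thus $\cB_0$ is covered by at most $\exp(\gamma\Sigma n^2/20)$ Frobenius balls of radius $\eta=e^{-\gamma\Sigma/2}$.

{\it The measure.} Szarek \cite{Szarek} showed that, for $0<\delta\le1$, covering $\SO(n)$ takes at least $(c/\delta)^{n(n-1)/2}$ spectral-norm balls of radius $\delta$. A maximal $\delta$-separated set has at least that many points. By invariance, a subset of $\SO(n)$ of spectral diameter less than $\delta/2$ then has Haar measure at most $(\delta/c)^{n(n-1)/2}$. Take $\delta=5\eta$. Since $\Sigma\ge c\Lambda_R\ge c\log n$, the set $\cB_0\cap\SO(n)$ lies in a set of measure at most
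\[
e^{\gamma\Sigma n^2/20}\big(Ce^{-\gamma\Sigma/2}\big)^{n(n-1)/2}\le e^{-\gamma\Sigma n^2/10}\le e^{-cn^2\Lambda_R}.
\]
Every rule that computes a rotation outside $\cB_0$ has length greater than $c_1\Lambda_R\sqrt n$, and (\ref{eq:CS}) completes the proof.
\end{proof}

\section{Local Interactions of Optimal Order}\label{sec:up}
On transitive networks of bounded degree the lower bound is attained. This is the main result.

\begin{framed}
\begin{thm}\label{thm:main}
Let $G$ be connected and vertex-transitive, with $n\ge 3$ nodes and degree $\Delta$. There are constants $c,C>0$, depending only on $\Delta$, such that:
\begin{itemize}
\item[(a)] $J^*(T)\ge c\,n\Lambda^2/t_f$ for all $T\in\SO(n)$ outside a set of Haar measure at most $\exp(-cn^2\Lambda)$.
\item[(b)] $J^*(T)\le C\,n\Lambda^2/t_f$ for every $T\in\SO(n)$. Moreover, $T$ can be computed in time $C\Lambda$ by a piecewise constant rule with $\|W(t)\|\le1$.
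\end{itemize}
\end{thm}
\end{framed}

A rule with $\|W(t)\|\le1$ has energy at most $nt_f/2$. So (a) shows that the time in (b) is of optimal order as well.

For the rest of this section, $G$ is vertex-transitive and all constants may depend on $\Delta$. By Lemma \ref{lem:basic} and $\Lambda\ge\log n$,
\begin{equation}\label{eq:absorb}
D+\log^2n\le C\Lambda .
\end{equation}
We will compute very small shears, first on one edge and then on larger and larger sets of nodes. They are magnified only once, at the end.

\subsection{Shears and Swaps}
Let $\tau(X)$ be the infimum of $\sum_a\|W_a\|$ over all factorizations $X=e^{W_q}\cdots e^{W_1}$ with $W_a\in\sparse(G)$. This is the infimal time in which a piecewise constant rule with $\|W\|\le1$ computes $X$. Directly from the definition,
\[
\tau(XY)\le\tau(X)+\tau(Y),\qquad \tau(X^{-1})=\tau(X^T)=\tau(\Theta X\Theta)=\tau(X),
\]
where $\Theta$ is any diagonal matrix with entries $\pm1$. We use the identity
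\begin{equation}\label{eq:comm}
(I+B_1)(I+B_2)(I-B_1)(I-B_2)=I+B_1B_2\qquad\text{if }B_1^2=B_2^2=B_2B_1=0,
\end{equation}
and the product of three shears
\[
g(a,b)=\begin{bmatrix}1&a\\0&1\end{bmatrix}\begin{bmatrix}1&0\\b&1\end{bmatrix}\begin{bmatrix}1&a\\0&1\end{bmatrix}
=\begin{bmatrix}1+ab&2a+a^2b\\b&1+ab\end{bmatrix}.
\]

A {\it layer} is a family of disjoint pairs of nodes, the two nodes of each pair being at distance at most 3. A {\it circuit} of depth $h$ is a sequence of $h$ layers. It permutes the nodes by swapping the pairs of each layer in turn. Let $U(\theta)$ be the matrix obtained when each swap is replaced by $g(\theta,-\theta)$ on the same two coordinates.

\begin{lem}\label{lem:circ}
The entries of $U(\theta)$ are polynomials of degree at most $3h$. The matrix $U(1)$ is the permutation matrix of the circuit, up to the signs of its entries. For $|\theta|\le1$,
\[
\|U(\theta)\|\le8^h,\qquad\tau(U(\theta))\le Ch|\theta|^{1/3}.
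\]
\end{lem}

\begin{proof}
The matrix $U(\theta)$ is a product of $3h$ factors $I\pm\theta\sum\mathbb I_{vw}$, where each sum runs over the pairs of one layer. Each factor has norm at most 2, and $g(1,-1)$ is a signed swap. It remains to bound $\tau$ for one factor.

Join each pair by a shortest path. Using (\ref{eq:comm}) at most twice, write $I\pm\theta\mathbb I_{vw}$ as a product of at most ten shears $I+a\mathbb I_{xy}=\exp(a\mathbb I_{xy})$, where $xy$ is an edge of the path and $|a|\le|\theta|^{1/3}$. Each path meets at most $C$ others, so the paths split into at most $C$ classes of vertex-disjoint paths. The shears of one class can be run in parallel, in time $10|\theta|^{1/3}$. Running the classes one after another computes the factor.
\end{proof}

Let $V=P\cup Q$ be the two color classes of a spanning tree. Each node has a neighbor in the other class, so $|P|,|Q|\ge n/(\Delta+1)$. Fix a map $\pi:V\to P$ that fixes $P$ and sends each node of $Q$ to a neighbor. Its fibers have at most $\Delta+1$ elements. A circuit is {\it in $P$} if all its pairs are. In that case $U(\theta)$ is block diagonal, with the identity as its $Q$-block. Everything proved below for $P$ also holds for $Q$.

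Write $\mathrm{ball}(v,r)=\{z:d(v,z)<r\}$. This set has $np(r)$ elements.

\begin{lem}\label{lem:route}
Let $A,Z\subseteq P$, let $r\ge1$ be an integer, and let $0<\alpha\le1$. Suppose that $Z$ contains at least a fraction $\alpha$ of $\mathrm{ball}(v,r)$ for every $v\in A$. Then $A$ splits into at most $C/\alpha$ parts, each of which is carried into $Z$ by a circuit in $P$ of depth at most $Cr$.
\end{lem}

\begin{proof}
From each $v\in V$, follow a uniformly random shortest path to a uniformly random $z\in\mathrm{ball}(v,r)$, and then wait at $z$. Let $v_j$ be the position after $j$ steps, $0\le j\le r$. The sum $\sum_v\Pr(v_j=x)$ does not depend on $x$, by transitivity, so it equals 1.

Keep only the walks that start in $A$, condition each on $z\in Z$, and apply $\pi$. This sends one unit of mass from each node of $A$ into $Z$, with at most $(\Delta+1)/\alpha$ units at any node after any step. The mass moves in the graph $H$ on $P$ that joins distinct nodes at distance at most 3 in $G$.

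Split the edges of $H$ into at most $C$ matchings, and divide each step into one substep per matching. Mass crosses an edge during the substep of that edge. There are $h\le Cr$ substeps in all. Mass that is at a node after a substep is also there at the start or at the end of the current step. So no node ever holds more than $q=\lceil2(\Delta+1)/\alpha\rceil$ units.

Form a directed graph on $P\times\{0,\dots,h\}$, with an arc from $(x,t-1)$ to $(y,t)$ if $x=y$ or if $xy$ is in the matching of substep $t$. For $A'\subseteq A$, the flow just built shows that any vertex set separating $A'\times\{0\}$ from $Z\times\{h\}$ has at least $|A'|/q$ elements. By Menger's theorem, at least $|A'|/q$ vertex-disjoint paths join these two sets.

The subsets of $A$ that can be linked into $Z\times\{h\}$ by disjoint paths are the independent sets of a matroid, called a gammoid \cite{Schrijver}. We have shown that every $A'$ has rank at least $|A'|/q$. By Edmonds' theorem \cite{Edmonds}, this condition implies that $A$ splits into $q$ independent sets.

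For each of these sets, take its disjoint paths and, in layer $t$, swap the pairs that some path crosses at substep $t$. If one path crosses from $x$ to $y$ while another is at $y$, disjointness forces the second to cross to $x$. Hence the circuit moves each starting node along its path.
\end{proof}

\subsection{Weak Transport}
Running such a circuit in full would take too long, since the construction calls it many times. We run it with a small $\theta$, and use a determinant to show that half of the directions still get through. To turn these directions into coordinates we use the maximal volume principle, e.g., \cite{GT}. We write $\Psi_Y$ for the rows of $\Psi$ indexed by $Y$, and $U[Y,S]$ for the submatrix with rows $Y$ and columns $S$.

\begin{lem}\label{lem:vol}
If $\Psi$ has at most $n$ rows and has $j$ orthonormal columns, then there is a set $Y$ of $j$ rows such that $\Psi_Y$ is invertible and $\|\Psi_Y^{-1}\|=\|\Psi\Psi_Y^{-1}\|\le n$.
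\end{lem}

\begin{proof}
Choose $Y$ to maximize $|\det\Psi_Y|$. By Cramer's rule, all entries of $\Psi\Psi_Y^{-1}$ lie in $[-1,1]$.
\end{proof}

Put $\mu=\frac12(\Delta+1)^{-2}$.

\begin{lem}\label{lem:weak}
Let $\emptyset\ne S\subseteq S'\subseteq P$ with $|S'|\le\mu np(r)$, and let $0<\delta\le\frac12$. There are a set $Y\subseteq P\setminus S'$ with $|Y|\ge c|S|$ and a block diagonal matrix $U$, with the identity as its $Q$-block, such that $\tau(U)\le Cr\delta$ and $U[Y,S]$ has a right inverse of norm at most $n\delta^{-Cr}$.
\end{lem}

\begin{proof}
The hypothesis forces $r\ge2$. The set $\mathrm{ball}(v,r-1)$ has at least $np(r)/(\Delta+1)$ elements, and $\pi$ maps it into $P\cap\mathrm{ball}(v,r)$. So $P$ contains at least a fraction $2\mu$ of $\mathrm{ball}(v,r)$, and $Z=P\setminus S'$ contains at least a fraction $\mu$. By Lemma \ref{lem:route}, a circuit in $P$ of depth $h\le Cr$ carries some $A\subseteq S$ of size $m\ge c|S|$ onto some $Z'\subseteq Z$.

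The polynomial $f(\theta)=\det U(\theta)[Z',A]$ has degree at most $3hm$, and $|f(1)|=1$. Chebyshev's extremal inequality gives $|f(1)|\le(2/t)^{\deg f}\max_{[-t,t]}|f|$ for $0<t\le1$. Hence there is a $\theta$ with
\[
|\theta|\le\delta^3,\qquad|f(\theta)|\ge(\delta^3/2)^{3hm}.
\]
Let $U=U(\theta)$ and $F=U[Z',A]$. Lemma \ref{lem:circ} gives $\tau(U)\le Cr\delta$.

Let $\sigma_1\ge\dots\ge\sigma_m$ be the singular values of $F$, and let $j=\lceil m/2\rceil$. All of them are at most $8^h$, and at least $m/2$ of them are at most $\sigma_j$. Therefore $(\sigma_j/8^h)^{m/2}\ge|\det F|/8^{hm}$, and so
\[
\sigma_j\ge8^{-h}(\delta^3/2)^{6h}\ge\delta^{27h}.
\]
Let $\Psi$ consist of the first $j$ left singular vectors of $F$. Then $\Psi=F\Xi$ for some $\Xi$ with $\|\Xi\|\le1/\sigma_j$. With $Y\subseteq Z'$ given by Lemma \ref{lem:vol}, the matrix $\Xi\Psi_Y^{-1}$ is a right inverse of $U[Y,A]$ of norm at most $n\delta^{-27h}$. Adding zero rows makes it a right inverse of $U[Y,S]$.
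\end{proof}

\subsection{From One Edge to the Whole Network}
For disjoint sets $A,A'\subseteq V$, let $\cM(A,A')$ be the space of $n\times n$ matrices supported on the rows $A$ and the columns $A'$. Any two of its elements have product zero, so
\begin{equation}\label{eq:add}
\tau(I+B+B')\le\tau(I+B)+\tau(I+B')\qquad\text{for }B,B'\in\cM(A,A').
\end{equation}
For $S\subseteq P$ and $S^*\subseteq Q$, we call $(S,S^*)$ {\it $(t,\kappa)$-computable} if $\tau(I+B)\le t$ for every $B\in\cM(S,S^*)$ with $\|B\|\le\kappa$.

\begin{lem}\label{lem:grow}
Let $(S,S^*)$ be $(t,\kappa)$-computable. Let $m$ be an integer with $1\le|S|\le m\le\mu np(r)$, and let $0<\delta\le\frac12$. Then there is a set $S'\subseteq P$ of size $m$ such that $(S',S^*)$ is $(t',\kappa')$-computable, where
\[
t'=C\frac m{|S|}(t+r\delta),\qquad\kappa'=\frac{\kappa\,\delta^{Cr}}n .
\]
The set $S^*$ can be enlarged within $Q$ in the same way.
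\end{lem}

\begin{proof}
Start with $S'=S$. While $|S'|<m$, apply Lemma \ref{lem:weak} and add the resulting set to $S'$. This produces disjoint sets $Y_1,\dots,Y_q$ and matrices $U_1,\dots,U_q$, with $q\le Cm/|S|$. Computability passes to subsets, so any excess over $m$ may be dropped at the end.

Let $\Pi_Y$ denote the projection onto the coordinates in $Y$. Given $B\in\cM(S',S^*)$ with $\|B\|\le\kappa'$, write
\[
B=\Pi_SB+\sum_{a=1}^q\Pi_{Y_a}B .
\]
By hypothesis, $\tau(I+\Pi_SB)\le t$. For each $a$, the right inverse in Lemma \ref{lem:weak} gives $B_a\in\cM(S,S^*)$ with $\|B_a\|\le\kappa$ and $2\Pi_{Y_a}U_aB_a=\Pi_{Y_a}B$. Since the $Q$-block of $U_a$ is the identity,
\[
X_a:=U_a(I+B_a)U_a^{-1}=I+U_aB_a,\qquad U_aB_a\in\cM(P,Q).
\]
Let $\Theta_a$ be diagonal, with entries $-1$ on $P\setminus Y_a$ and $1$ elsewhere. The unwanted rows cancel in the product
\[
X_a\,(\Theta_aX_a\Theta_a)=I+2\Pi_{Y_a}U_aB_a=I+\Pi_{Y_a}B .
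\]
Hence $\tau(I+\Pi_{Y_a}B)\le2\tau(X_a)\le2t+Cr\delta$, and (\ref{eq:add}) gives the claim. For $S^*$, transpose and exchange the roles of $P$ and $Q$.
\end{proof}

Iterating this lemma is what produces the sum $\Lambda$.

\begin{lem}\label{lem:dense}
There is a $(D,e^{-C\Lambda})$-computable pair $(S,S^*)$ with $|S|,|S^*|\ge\mu n/2$.
\end{lem}

\begin{proof}
For $j\ge0$, put $\omega_j=2^{2^j}$ and $m_j=\lceil\mu n/\omega_j\rceil$. Let $j_*$ be the least index with $m_{j_*}=1$, and note that $\omega_{j_*}\le n^2$. For $j<j_*$, let $r_j$ be the least positive integer with $p(r_j)\ge2/\omega_j$. Then
\[
r_j\le D+1\le2D,\qquad m_j\le\frac{2\mu n}{\omega_j}\le\mu np(r_j),\qquad\frac{m_j}{m_{j+1}}\le2\omega_j .
\]

Let $a\ge 1$ be a large constant. For $j=j_*,\dots,0$, we construct a pair of sets of size $m_j$ that is $(D\omega_j^{-a},\kappa_j)$-computable. For $j=j_*$, take the two ends of an edge between $P$ and $Q$, and $\kappa_{j_*}=\omega_{j_*}^{-a}$.

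Given the pair for $j+1$, enlarge both of its sets by Lemma \ref{lem:grow}, with $m=m_j$, $r=r_j$, and $\delta=\frac12\omega_j^{-2a}$. Since $\omega_{j+1}=\omega_j^2$, the resulting time is at most
\[
C\omega_j^2\big(D\omega_{j+1}^{-a}+r_j\delta\big)\le2CD\,\omega_j^{2-2a},
\]
with $C$ independent of $a$. As $\omega_j\ge2$, we can fix $a$, depending only on $\Delta$, so that this is at most $D\omega_j^{-a}$ for every $j$. The amplitudes satisfy
\[
\log(1/\kappa_j)\le\log(1/\kappa_{j+1})+C2^jr_j+2\log n .
\]

Now $r_j-1$ is the number of $r\in\{1,\dots,D\}$ with $2^j<\log_2(2/p(r))$. Exchanging the order of summation gives
\[
\sum_{j<j_*}2^j(r_j-1)\le2\sum_{r=1}^D\log_2\frac2{p(r)}\le C(D+\Lambda).
\]
Also $j_*\le2^{j_*}\le2\log_2n$. So $\log(1/\kappa_0)\le C(D+\Lambda+\log^2n)$, which is at most $C\Lambda$ by (\ref{eq:absorb}). The pair for $j=0$ is the one required.
\end{proof}

\begin{lem}\label{lem:block}
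If $A,A'\subseteq V$ are disjoint and $B\in\cM(A,A')$ has norm at most $(n+1)^2$, then $\tau(I+B)\le C\Lambda$.
\end{lem}

\begin{proof}
First let $B\in\cM(S,S^*)$, with the pair of Lemma \ref{lem:dense}. For $s\ge0$,
\[
I+B=e^{s\Pi_P}(I+e^{-s}B)\,e^{-s\Pi_P},\qquad\tau(e^{\pm s\Pi_P})\le s .
\]
Taking $s=C\Lambda+2\log(n+1)$ gives $\tau(I+B)\le D+2s\le C'\Lambda$.

Next let $B\in\cM(P,Q)$. Apply Lemma \ref{lem:route} to all of $P$, with $Z=S$, $r=D+1$, and $\alpha=\mu/2$. Do the same for $Q$ and $S^*$. The two partitions cut $B$ into at most $C$ blocks. By Lemma \ref{lem:circ} with $\theta=1$, each block is conjugated into $\cM(S,S^*)$ by a signed permutation matrix $U$ with $\tau(U)\le CD$. The first case, (\ref{eq:absorb}), and (\ref{eq:add}) give the bound. Transposition gives it for $\cM(Q,P)$.

In general, split $A$ and $A'$ into at most $C$ parts, each contained in $P$ or in $Q$ and of size at most $\min\{|P|,|Q|\}$. By (\ref{eq:add}), we may assume that $A$ and $A'$ are single parts. Only the case where they lie in the same class, say $P$, remains. Let $B_2\in\cM(Q,A')$ be the zero-one matrix of an injection from $A'$ to $Q$, and let $B_1=BB_2^T\in\cM(A,Q)$. Then $B_1B_2=B$ and $B_2B_1=0$, so (\ref{eq:comm}) reduces this case to the previous one.
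\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(a) For $n\ge\max\{n_0,\Delta^{1500}\}$, this is Theorem \ref{thm:low} with $R=D$, which is admissible by Lemma \ref{lem:basic}(b). The finitely many smaller graphs are covered by decreasing $c$. Indeed, a rule of length $L$ ends within Frobenius distance $e^L-1$ of $I$, and the Haar measure of this neighborhood tends to zero with $L$.

(b) In a suitable orthonormal basis, $T$ is a direct sum of plane rotations and an identity block. It is therefore the square of such a sum with all angles $\phi$ in $[-\pi/2,\pi/2]$. The plane rotation by $\phi$ equals $g(-\tan\frac\phi2,\sin\phi)$, as in \cite{Paeth}. Applying this in all planes at once writes $T$ as a product of six matrices $I+N$ with $N^2=0$ and $\|N\|\le1$.

Fix such an $N\neq0$. Let the columns of $\Psi$ be an orthonormal basis of its range, and take $Y$ from Lemma \ref{lem:vol}. The rows of $\Psi\Psi_Y^{-1}$ indexed by $Y$ form an identity matrix. Its other rows define $B\in\cM(V\setminus Y,Y)$ such that $\|B\|\le n$ and $I+B$ maps the coordinate subspace $\mathbb R^Y$ onto the range of $N$. The matrix
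\[
N'=(I-B)N(I+B)
\]
has range $\mathbb R^Y$, and it vanishes on $\mathbb R^Y$ because $N^2=0$. So $N'\in\cM(Y,V\setminus Y)$ and $\|N'\|\le(n+1)^2$. Lemma \ref{lem:block} applies to all three factors of
\[
I+N=(I+B)(I+N')(I-B).
\]
Hence $\tau(T)\le C\Lambda$. Since $\|W\|_F\le\sqrt n\|W\|$, the matrix $T$ is computed by a piecewise constant rule of length at most $C\sqrt n\Lambda$. Retiming this rule gives the energy bound.
\end{proof}

The theorem also locates the cost of every other computable map, up to an additive term of the best possible order.

\begin{cor}\label{cor:gl}
Under the assumptions of Theorem \ref{thm:main}, every $T$ with $\det T>0$ satisfies
\[
\chi(T)\le\sqrt{2t_fJ^*(T)}\le\chi(T)+C\sqrt n\,\Lambda .
\]
On every such graph, the upper bound fails for some $T$ if $C$ is replaced by a sufficiently small positive constant depending only on $\Delta$.
\end{cor}

\begin{proof}
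The lower bound follows from Lemma \ref{lem:chi} and (\ref{eq:CS}). For the upper bound, write $T=O_1e^MO_2$ with $O_1,O_2\in\SO(n)$ and $M$ diagonal. The middle factor is computed by a constant rule of length $\|M\|_F=\chi(T)$, and Theorem \ref{thm:main}(b) handles the other two. The last claim follows from Theorem \ref{thm:main}(a), since $\chi$ vanishes on rotations.
\end{proof}

\section{Examples}\label{sec:ex}
We first evaluate $\Lambda$ on three families of networks, and then return to an application in \cite{CE13}.

\subsection{Tori, Expanders, and Networks in Between}
On the torus $\mathbb Z_m^k$ with $k$ fixed, $p(r)\ge c(r/D)^k$ for $r\le D$. Since $\sum_{r\le D}\log(D/r)\le D$, we get $\Lambda=\Theta(D)$. Typical and worst-case rotations thus cost $\Theta(n^{1+2/k}/t_f)$.

Now let $G$ be vertex-transitive, of bounded degree, and with $D=O(\log n)$. Cayley expanders and the cube-connected cycles are examples. By (\ref{eq:absorb}) and $\Lambda\le D\log n$, we have $\Lambda=\Theta(\log^2n)$. The cost is $\Theta(n\log^4n/t_f)$, so Corollary \ref{cor:log} is sharp for bounded degree.

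In general, neither $D$ nor $D\log n$ gives the order of $\Lambda$. For $k\ge3$ and $m\ge20$, consider the lamplighter graph with nodes $(x,i)\in\mathbb Z_m^k\times\mathbb Z_k$, in which an edge changes either $i$ or $x_i$ by $\pm1$. It is a Cayley graph of degree 4, with $n=km^k$ and $k\lfloor m/2\rfloor\le D\le km$. One tour of $\mathbb Z_k$ can set each coordinate of $x$ to any of $q\le m$ consecutive values in fewer than $kq$ steps. Hence $p(r)\ge k^{-1}(r/(2km))^k$ for $r\le km$, and $\Lambda=O(mk^2)$. On the other hand, at most $(2e(1+r/k))^k$ points of $\mathbb Z^k$ have $\ell_1$-norm at most $r$. Hence $p(r)\le(e/5)^k$ for $r\le km/20$. Together these give
\[
\Lambda=\Theta(mk^2),\qquad D=\Theta(mk),\qquad D\log n=\Theta(mk^2\log m).
\]
When $k$ and $m$ both grow, the three quantities have different orders.

\subsection{Imitating a Denser Network}
In \cite{CE13}, a sparse network speeds up consensus by computing $T=e^{-t_fL_d}$, where $L_d$ is the Laplacian of a denser connected graph on the same nodes. The dense network does this with the constant rule $-L_d$, at energy
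\[
J_d=\tfrac12t_f\|L_d\|_F^2=\chi(T)^2/(2t_f).
\]
Suppose that the sparse network is vertex-transitive of bounded degree. Since $\|L_d\|_F\ge\sqrt n$, Corollary \ref{cor:gl} gives
\[
1\le\sqrt{J^*(T)/J_d}\le1+C\Lambda/t_f .
\]
Once the horizon is long compared with $\Lambda$, the sparse network reaches the same final state with almost the same energy.

\section{Conclusions}
On connected vertex-transitive networks of bounded degree, the least energy for computing a typical or worst-case rotation is of order $n\Lambda^2/t_f$. Under the constraint $\|W\|\le1$, the least time is of order $\Lambda$. On any network of bounded degree, no method of finding weights can bring the energy for a typical rotation below order $n\log^4n/t_f$.

These results concern exact computation in the noiseless model of \cite{CE13}. The constructed rules magnify signals by factors as large as $e^{C\Lambda}$, and no robustness to noise is claimed. The lower bound does not exhibit a specific hard rotation, and its constants have not been optimized. For networks without transitivity, we have not determined the optimal order in general.

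\end{document}
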